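# How Many Baskets Does a Very Large Demand System Need? Sharp Rates with Bounded Attributes, Prices and Median Basket Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah (2022) prove that negative sampling consistently estimates their latent-attribute model of bundle demand when the number of goods is fixed. We find the optimal rate when the number of goods $L$ and the number of attributes $K$ may grow with the sample size $N$.

Suppose that attribute vectors, prices, expenditure coefficients and the median basket size at each price have fixed, known bounds. For $2\le K\le L$, the minimax popularity-weighted squared error is of exact order $\min\{1,\,KL/N,\,\sqrt{L/N}\}$, with no logarithmic factor. A convex program using at most one negative sample per basket attains this rate without knowing $K$. Popularity may be arbitrarily uneven, and in the upper bound $L$ can be replaced by an effective number of purchased goods. Under a condition on the variation of pairs of prices, we also obtain rates for the identified parameters.

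JEL classification: C13, C35, C55, D12
Keywords: bundle demand, negative sampling, minimax rate, long tail

## 1 Introduction

This paper asks how much data is needed to estimate the demand system of Lanier, Large and Quah (2022), henceforth LLQ. In their model each of $L$ goods carries $K$ unobserved attributes, and a consumer makes a logit choice among all bundles. Their main result, Theorem 1, concerns a likelihood that compares each purchased bundle with a few simulated ones. It shows that the maximizer recovers the identified parameters almost surely. The theorem holds $L$ fixed, takes the rank $K$ as known, gives no rate, and refers to the global solution of a non-convex problem.

An example shows what is left open. Picture a shop with 10,000 goods whose customers each leave with ten items. There are about fifty million pairs of goods, and 200,000 receipts can display at most nine million of them. A few staples appear on many receipts, and many goods appear on almost none. In a limit with $L$ fixed, every pair is eventually seen many times, so that limit says little about this shop.

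We give a theorem that applies at every $L$, $K$ and $N$. We assume known bounds on the attribute vectors, the prices, the expenditure coefficients and the median basket size at each price. Our loss is the squared error in the utilities of goods and in their pairwise interactions, weighted by popularity. Theorem 1 bounds its expectation by a constant times

$$\min\Big\{\frac{KL_N}{N},\ \sqrt{\frac{L_N}{N}}\Big\},\qquad L_N=1+\sum_{\ell}\min\{1,N\pi_\ell\},$$

where $\pi_\ell$ is the purchase frequency of good $\ell$. Theorem 2 gives a matching worst-case lower bound for $2\le K\le L$. Three conclusions follow under these assumptions.

- The worst-case error can be made to vanish if and only if $N/L\to\infty$, whatever $K$ is in this range. Having few attributes improves the order of the error only when $K$ is of smaller order than $\sqrt{N/L}$.
- The size of the catalogue matters only through $L_N$. If $\pi_\ell\le\ell^{-2}$, the error is $O(K/\sqrt N)$ for every $L$.
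- The optimal rate is attained in polynomial time, with no condition on the rank or singular values of the attribute matrix.

With enough variation in pairs of prices, Corollary 1 gives LLQ's almost sure conclusion for our estimator, together with a rate. It also bounds errors in demand and welfare over baskets of bounded size, and recovers the number of attributes when none is too weak. LLQ name the choice of $K$ as a question for future work.

Our estimator differs from theirs. It uses a particular signal function and a penalty, whereas their theorem covers a class of signal functions. Our constant can be exponential in the basket size. It is polynomial when utility is jointly concave, $K$ is fixed, and prices move purchase frequencies by bounded factors.

Section 2 reviews related work, Section 3 sets out the model, and Section 4 treats identification. Section 5 contains the main results and Section 6 discusses computation. Proofs are in the Appendix.

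## 2 Literature

### 2.1 Sampled alternatives and basket models

Estimating a logit from sampled alternatives, with a correction for the sampling probabilities, is due to McFadden (1978). Related methods include noise-contrastive estimation (Gutmann and Hyvärinen, 2012) and frequency-based negative sampling (Mikolov et al., 2013). Our signal function is a discrete version of the logistic method of Baddeley et al. (2014) for Gibbs point processes. Ma and Collins (2018) prove consistency and asymptotic normality for negative sampling in fixed dimension.

Ruiz, Athey and Blei (2020) and Désir et al. (2026) fit basket models at scale. The June 2022 version of LLQ allows for heterogeneous consumers and again reports consistency. We know of no earlier rate for their model when $L$ grows.

### 2.2 High-dimensional estimation

The closest rate result is in Negahban, Oh, Thekumparampil and Xu (2018). They study a low-rank logit in which a bundle is a pair of items, one from each of two categories, and they obtain minimax bounds up to logarithmic factors. We allow bundles of any composition and nonlinear price effects, and our bounds have no logarithmic gap.

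Shah, Shah and Wornell (2021) give polynomial sample bounds for bounded exponential families, including low-rank ones. Dagan et al. (2021) treat Ising models whose interaction matrices have bounded absolute row sums. Here those sums can be of order $L$.

Our constraint and penalty come from matrix completion. Max-norm constraints give square-root rates (Cai and Zhou, 2013). Trace penalties give rates linear in the rank, with logarithmic factors and lower bounds on the sampling probabilities (Negahban and Wainwright, 2012; Klopp, 2014). Foygel et al. (2011) study empirical weights, Fang et al. (2018) combine the two norms, and Liu and Weng (2024) remove the logarithm for several completion estimators. These papers observe matrix entries, whereas we observe dependent purchases from an unnormalized distribution.

The proofs use several known tools:

- offset Rademacher processes (Liang, Rakhlin and Sridharan, 2015) and contraction (Meir and Zhang, 2003);
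- the logistic curvature bound of Bach (2010);
- a matrix inequality of Ge, Jin and Zheng (2017);
- the truncation proof of Grothendieck's inequality (Vershynin, 2018), an inequality that Guédon and Vershynin (2016) applied to sparse data;
- duplicate variables (Lebowitz, 1974) and the theorem of Hobby and Rice (1965);
- Assouad's method (Tsybakov, 2009).

## 3 The model

A bundle is a vector $q\in\mathbb N_0^L$, and its size is $|q|=\sum_\ell q_\ell$. We write $e_\ell$ for a unit vector. LLQ's *standard Qua model* has parameters $\theta=[A,b,d_1,d_2,d_3]$. The matrix $A=[\alpha_1,\dots,\alpha_L]$ is $K\times L$ with a non-negative first row, $b\in\mathbb R^K$, $d_1>0$ and $d_2,d_3\ge0$. Behaviour depends on $\theta$ through

$$\psi(\theta)=[A'A,\ A'b,\ d_1,\ d_2,\ d_3A'e_1].$$

For any list $\gamma=[G,\beta,d_1,d_2,g]$ of this shape and any price vector $p$, put

$$M(p;\gamma)=G+gp'+pg'+d_2pp',\qquad U(q,p;\gamma)=\beta'q-d_1p'q-q'M(p;\gamma)q .$$

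The true parameter is $\gamma^*=\psi(\theta^*)$. The consumer buys $q$ with probability $f(q|p)$ proportional to $\exp U(q,p;\gamma^*)$.

The utility of one unit of good $\ell$ bought alone is $u_\ell(p;\gamma)=\beta_\ell-d_1p_\ell-M_{\ell\ell}(p;\gamma)$. Its marginal utility at $q$ is

$$\eta_\ell(q,p;\gamma)=U(q+e_\ell,p;\gamma)-U(q,p;\gamma)=u_\ell(p;\gamma)-2\big(M(p;\gamma)q\big)_\ell. \tag{1}$$

When the argument $\gamma$ is omitted, it is $\gamma^*$. Thus

$$f(q+e_\ell|p)=f(q|p)\,e^{\eta_\ell(q,p)}. \tag{2}$$

**Assumption 1** *The data are $2N$ independent copies $(c_n,\rho_n)$ of a trip $(c,\rho)$. Given prices $\rho=p$, the bundle $c$ has law $f(\cdot|p)$.*

**Assumption 2** *For a known $B\ge1$, the true parameters satisfy $\|\alpha_\ell\|_2\le B$ for all $\ell$ and $d_1,d_2,d_3\le B$. Prices take values in a set $\mathcal P\subseteq(0,B]^L$.*

**Assumption 3** *For a known integer $J\ge2$, $P(|c|\le J-2\mid\rho=p)\ge1/2$ for all $p\in\mathcal P$.*

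No bound is placed on $b$, so goods can be arbitrarily rare. Any fixed model with prices in a compact subset of $\mathbb R^L_{++}$ satisfies Assumptions 2 and 3 for some $B$ and $J$, because $f(q|p)\le\exp(\|b\|_2^2/4-d_1p'q)$.

The *purchase frequency* of good $\ell$ is $\pi_\ell=E\,\pi_\ell(\rho)$, where

$$\pi_\ell(p)=P(c_\ell\ge1,\ |c|\le J\mid \rho=p)=\sum_{|q|<J}f(q|p)\,e^{\eta_\ell(q,p)}. \tag{3}$$

The second equality follows from (2). We have $\pi_\ell>0$ and $\sum_\ell\pi_\ell\le J$.

Our constants involve the variability of marginal utilities. Let $\kappa\ge1$ be any number such that

$$\sum_{|q|<J}f(q|p)\exp\big(2|\eta_\ell(q,p)-\ln\pi_\ell|\big)\le\kappa\qquad\text{for all }\ell\text{ and all }p\in\mathcal P. \tag{4}$$

Throughout, $C$ is an absolute constant and $C_B$ depends only on $B$. Both may change from line to line.

**Proposition 1** *Let Assumptions 2 and 3 hold.*

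1. *Inequality (4) holds with $\kappa=4\exp(32B^3J)$.*
2. *Suppose $d_3^2\le d_2$, and $\Upsilon^{-1}\le\pi_\ell(p)/\pi_\ell\le\Upsilon$ for all $\ell$ and $p\in\mathcal P$. Then (4) holds with $\kappa=\Upsilon^2\exp\big(C_B(K+\sqrt{K\ln J})\big)$.*

Part 1 shows that (4) is not an extra assumption. In part 2, the condition $d_3^2\le d_2$ says that utility is jointly concave in attributes and expenditure, which includes the quasi-linear case. For fixed $B$, $K$ and $\Upsilon$, this $\kappa$ grows more slowly than any positive power of $J$.

## 4 Identification

Call $\gamma$ *bounded* if

$$\begin{bmatrix}G&g\\ g'&B^2\end{bmatrix}\succeq0,\qquad G_{\ell\ell}\le B^2\ \text{ for all }\ell,\qquad 0\le d_1,d_2\le B. \tag{5}$$

Assumption 2 makes $\gamma^*$ bounded. We allow $\beta_\ell=-\infty$, meaning that good $\ell$ is never bought, with the convention $0\cdot\infty=0$.

A prefix $\delta$ denotes the value at $\gamma$ minus the value at $\gamma^*$. Our loss is

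$$\mathcal D(\gamma)=E_\rho\Big[\sum_\ell\pi_\ell\min\{\delta u_\ell(\rho)^2,1\}+\sum_{k,\ell}\pi_k\pi_\ell\,\delta M_{k\ell}(\rho)^2\Big]. \tag{6}$$

Here $E_\rho$ averages over a fresh price vector. By (1), $u$ and $M$ determine the utility of every bundle. Making $\mathcal D$ small will need no price variation. Separating the components of $\gamma$ does need some.

**Assumption 4** *$L\ge2$, and there is $\nu>0$ such that, for all $k\ne\ell$, the second-moment matrix of $(1,\rho_k,\rho_\ell,\rho_k\rho_\ell,\rho_\ell^2)$ has all eigenvalues at least $\nu$.*

For fixed $L$ and bounded prices, this follows from LLQ's requirement that the support of prices contain an open set. Define the parameter error

$$\mathcal E(\gamma)=\sum_{k,\ell}\pi_k\pi_\ell\Big[\delta G_{k\ell}^2+\min\{(\delta\beta_\ell-\delta G_{\ell\ell})^2,1\}+\delta g_\ell^2+\delta d_1^2+\delta d_2^2\Big].$$

**Proposition 2** *Under Assumptions 2–4, every bounded $\gamma$ satisfies $\mathcal E(\gamma)\le C_BJ\,\mathcal D(\gamma)/\nu$.*

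## 5 Estimation

### 5.1 Signal Functions

The first $N$ trips are used only to estimate popularity. Let

$$w_\ell=\frac1N\#\{n\le N:\ c_{n\ell}\ge1,\ |c_n|\le J\},\qquad \mathcal H=\{\ell:w_\ell>0\}.$$

Put $H=1+\#\mathcal H$ and $h=H/N$. Note that $\sum_\ell w_\ell\le J$ and $h\le J+1$.

**Definition 1** *For a bundle $c$ supported on $\mathcal H$ with $|c|\le J$, the* popularity signal *$S(c)$ equals*

- *$\{c-e_\ell,c\}$ with probability $1/(2J)$, for each $\ell$ with $c_\ell\ge1$;*
- *$\{c,c+e_\ell\}$ with probability $w_\ell/(2J)$, for each $\ell$, provided $|c|<J$;*
- *$\{c\}$ with the remaining probability.*

*For every other bundle, $S(c)=\{c\}$.*

Suppose $|q|<J$ and $q+e_\ell$ is supported on $\mathcal H$. Given $w$ and $p$, equation (2) yields

$$P\big(S(c)=\{q,q+e_\ell\}\big)=\frac{f(q|p)\,(w_\ell+e^{\eta_\ell(q,p)})}{2J}, \tag{7}$$

$$P\big(c=q+e_\ell\mid S(c)=\{q,q+e_\ell\}\big)=\frac{e^{\eta_\ell(q,p)}}{w_\ell+e^{\eta_\ell(q,p)}}. \tag{8}$$

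LLQ require a signal set to be equally likely from each of its members. We drop that symmetry and use McFadden's correction, which is the term $w_\ell$ in (8). This keeps the odds balanced for popular and rare goods alike.

### 5.2 The Rate of Estimation

Draw $I\ge1$ independent signals for each of the last $N$ trips. Let $\mathcal L_N(\gamma)$ be the average conditional log-likelihood over these $NI$ signals. It is computed from (8) with $\eta_\ell(q,\rho_n;\gamma)$, and singletons contribute zero.

Let $\Gamma_w$ be the set of bounded $\gamma$ such that:

- $|\beta_\ell-\ln w_\ell|\le10B^3J$ for $\ell\in\mathcal H$;
- $\beta_\ell=-\infty$, $g_\ell=0$ and row $\ell$ of $G$ is zero for $\ell\notin\mathcal H$.

The estimator $\hat\gamma_N$ is any measurable choice of a point of $\Gamma_w$ that maximizes, to within $1/N$,

$$\mathcal L_N(\gamma)-\Lambda\sqrt h\;T(\gamma),\qquad T(\gamma)=\frac1N\sum_{n=N+1}^{2N}\sum_\ell w_\ell M_{\ell\ell}(\rho_n;\gamma). \tag{9}$$

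The number $\Lambda$ is a tuning constant. No rank is imposed, so $\hat\gamma_N$ need not equal $\psi(\theta)$ for a model with $K$ attributes. Recall that $L_N=1+\sum_\ell\min\{1,N\pi_\ell\}\le L+1$.

**Theorem 1** *Let Assumptions 1–3 hold and let $\kappa$ satisfy (4). There is $\Lambda_0=C_B(J\kappa)^C$ such that, for all $L,K,N,I\ge1$ and all $\Lambda\ge\Lambda_0$,*

$$E\,\mathcal D(\hat\gamma_N)\le\Lambda_0\Lambda^2\,r_N,\qquad r_N=\min\Big\{\frac{KL_N}{N},\sqrt{\frac{L_N}{N}}\Big\}.$$

*If the model, the price distribution and $\Lambda$ are held fixed, then $\mathcal D(\hat\gamma_N)\to0$ almost surely.*

By part 1 of Proposition 1, $\Lambda$ can be chosen from $B$ and $J$ alone.

For the next result let $W(p;\gamma)=\ln\sum_{|q|\le J}e^{U(q,p;\gamma)}$ and $f_J(q|p;\gamma)=e^{U(q,p;\gamma)-W(p;\gamma)}$. These are the log-sum welfare measure and the choice probabilities among bundles of at most $J$ units.

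**Corollary 1** *Let Assumptions 1–4 hold and take $\Lambda=\Lambda_0$.*

1. *$E\,\mathcal E(\hat\gamma_N)\le C_B(J\kappa)^Cr_N/\nu$. For a fixed model and price distribution, $\hat\gamma_N\to\psi(\theta^*)$ almost surely, and the error is $O_P(N^{-1/2})$.*
2. *For a constant $C'$ depending only on $B$, $J$ and $\kappa$,*
$$E\sup_{p\in(0,B]^L}\Big[\sum_{|q|\le J}\Big(\sqrt{f_J(q|p;\hat\gamma_N)}-\sqrt{f_J(q|p;\gamma^*)}\Big)^2+\big(W(p;\hat\gamma_N)-W(p;\gamma^*)\big)^2\Big]\le\frac{C'r_N}{\nu}.$$
3. *Let $\hat K$ count the eigenvalues of $[\sqrt{w_kw_\ell}\,\hat G_{k\ell}]$ above a given $t>0$. If every non-zero eigenvalue of $[\sqrt{\pi_k\pi_\ell}\,G^*_{k\ell}]$ exceeds $2t$, then $P(\hat K\ne\operatorname{rank}A)\le C_B(J\kappa)^Cr_N/(\nu t^2)$.*

Part 2 covers counterfactual prices outside the support of the data.

### 5.3 Optimality

**Theorem 2** *Let $2\le K\le L$, $N\ge1$, $B\ge1$ and $J\ge2$, and fix any price distribution on $(0,1]^L$. There is a finite family of standard Qua models with $K$ attributes, satisfying Assumptions 2 and 3, over which every estimator $\tilde\gamma$ based on $2N$ trips has*

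$$\max_{\theta^*}E\,\mathcal D(\tilde\gamma)\ge C^{-1}\min\Big\{1,\frac{KL}{N},\sqrt{\frac LN}\Big\}.$$

*The same bound holds for the loss $\sum_{k,\ell}\pi_k\pi_\ell\,\delta G_{k\ell}^2$.*

Every bounded $\gamma$ has $\mathcal D(\gamma)\le C_BJ^2$. So for fixed $B$ and $J$, Theorems 1 and 2 determine the minimax risk up to a constant factor, uniformly in $N$ and $2\le K\le L$.

## 6 Computation

Both $\eta_\ell$ and $T$ are linear in $\gamma$, so the objective (9) is concave. The free coordinates of $\Gamma_w$ form a compact convex set of dimension $O(H^2)$ that contains a ball of radius $1/4$. A separating hyperplane can be found from one eigenvalue computation. Since $H\le1+NJ$, the ellipsoid method finds $\hat\gamma_N$ in time polynomial in $N$, $I$, $J$, $\ln B$ and $\ln\Lambda$, once the data have been read.

## 7 Conclusion

With bounded attributes, prices, expenditure coefficients and median basket size, the sample size needed to estimate LLQ's model is linear in the number of goods in the worst case. It is smaller when purchases are concentrated, and a convex negative-sampling estimator attains the minimax rate.

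We have not optimized the constants, and the sharp dependence on $B$ and $J$ remains open. We also give no limit distribution and do not treat heterogeneous consumers.

## 8 Appendix

We write $X\lesssim Y$ for $X\le C_B(J\kappa)^CY$. A bounded $\gamma$ has $|G_{k\ell}|\le B^2$ and $|g_\ell|\le B^2$. Hence, for $p\in(0,B]^L$ and $|q|<J$,

$$|M_{k\ell}(p;\gamma)|\le4B^3,\qquad|\eta_\ell(q,p;\gamma)-\beta_\ell|\le8B^3J, \tag{10}$$

where the second bound is for finite $\beta_\ell$. With (3) and Assumption 3, this gives

$$|\ln\pi_\ell-\beta^*_\ell|\le8B^3J+\ln2. \tag{11}$$

### 8.1 Proof of Proposition 1

Part 1 follows from (10) and (11).

For part 2, fix $p\in\mathcal P$, drop it from the notation, and put $r=K+1$. We have

$$M=(A+d_3e_1p')'(A+d_3e_1p')+(d_2-d_3^2)\,pp'. \tag{12}$$

So $M=X'X$ for a matrix $X$ with $r$ rows, whose columns $x_\ell$ have length at most $2B^{3/2}$. By the parallelogram law, the quantity

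$$f(q)f(\tilde q)\exp\big(\|X(q-\tilde q)\|_2^2/2\big) \tag{13}$$

depends on $(q,\tilde q)$ only through $q+\tilde q$.

*Balancing two bundles.* Let $|q|,|\tilde q|<J$. List the goods in $q+\tilde q$ as $\ell_1<\dots<\ell_n$, so that $n<2J$. Consider the $\mathbb R^r$-valued function on $(0,n]$ that equals $(q-\tilde q)_{\ell_i}x_{\ell_i}$ on $(i-1,i]$.

The Hobby–Rice theorem states that any $r$ integrable functions on an interval are all orthogonal to some $\pm1$-valued function with at most $r$ sign changes. Fix such a function for each pair $(q,\tilde q)$, and let $s_{\ell_i}\in[-1,1]$ be its integral over $(i-1,i]$. Then $\sum_\ell s_\ell(q-\tilde q)_\ell x_\ell=0$, and $s_{\ell_i}=\pm1$ for all but at most $r$ values of $i$.

Let $v_\ell$ be a nearest integer to $\frac12\big(q_\ell+\tilde q_\ell+s_\ell(q_\ell-\tilde q_\ell)\big)$ for the listed goods, and zero for the others. Put $\tilde v=q+\tilde q-v$. Both are bundles. Rounding affects at most $r$ goods, so $\|X(v-\tilde v)\|_2\le2B^{3/2}r$.

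*Counting preimages.* The pair $(v,\tilde v)$ determines $q+\tilde q$. To recover $(q,\tilde q)$, it is enough to know the initial sign, the interval containing each sign change, and the value of $q$ on the goods of those intervals. On every other good the sign is then known, and the two quantities were either kept or exchanged. So each $(v,\tilde v)$ has at most $2(2J^2)^r$ preimages.

Let $\bar E$ denote expectation over two independent bundles $c,\tilde c$, each conditioned to have size below $J$. The invariance of (13), the preimage count and Assumption 3 give

$$\bar E\exp\big(\|X(c-\tilde c)\|_2^2/2\big)\le8(2J^2)^re^{2B^3r^2}=:e^{t^2},$$

where $1\le t\le C_B(K+\sqrt{K\ln J})$.

*Marginal utilities.* By (1),

$$2|\eta_\ell(c)-\eta_\ell(\tilde c)|\le8B^{3/2}\|X(c-\tilde c)\|_2\le\frac{\|X(c-\tilde c)\|_2^2}{2t}+32B^3t.$$

Jensen's inequality then gives $\bar E\,e^{2|\eta_\ell(c)-\eta_\ell(\tilde c)|}\le e^{33B^3t}$. The map $y\mapsto e^{2|\eta-\ln y|}=\max\{e^{2\eta}y^{-2},e^{-2\eta}y^2\}$ is convex. Hence

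$$\bar E\exp\big(2\,|\eta_\ell(c)-\ln\bar Ee^{\eta_\ell(\tilde c)}|\big)\le e^{33B^3t}.$$

By (3), $\bar Ee^{\eta_\ell(\tilde c)}$ is within a factor $2\Upsilon$ of $\pi_\ell$. So (4) holds with $\kappa=4\Upsilon^2e^{33B^3t}$. ∎

### 8.2 Proof of Proposition 2

We have $\delta M_{k\ell}(p)=\delta G_{k\ell}+\delta g_kp_\ell+\delta g_\ell p_k+\delta d_2\,p_kp_\ell$. Assumption 4 therefore gives, for all $k$ and $\ell$ including $k=\ell$,

$$E_\rho\,\delta M_{k\ell}^2\ge\nu\,(\delta G_{k\ell}^2+\delta g_\ell^2+\delta d_2^2).$$

Next write $\delta u_\ell(p)=x-yp_\ell-\delta d_2\,p_\ell^2$, where $x=\delta\beta_\ell-\delta G_{\ell\ell}$ and $y=\delta d_1+2\delta g_\ell$. Here $|y|\le5B^2$ and $|yp_\ell+\delta d_2\,p_\ell^2|\le6B^3$.

If $|x|>7B^3$, then $\min\{\delta u_\ell^2,1\}=1$. Otherwise $\min\{\delta u_\ell^2,1\}\ge\delta u_\ell^2/C_B$, and Assumption 4 applies. Since $\nu\le1$, both cases give

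$$E_\rho\min\{\delta u_\ell^2,1\}\ge\nu\big(\min\{x^2,1\}+y^2\big)/C_B.$$

Finally use $\delta d_1^2\le2y^2+8\,\delta g_\ell^2$, multiply by $\pi_k\pi_\ell$, and sum using $\sum_k\pi_k\le J$. ∎

### 8.3 Proof of Theorem 1

Define the *well-sampled* goods, and the weight of the remaining goods, by

$$\mathcal W=\{\ell:|w_\ell-\pi_\ell|\le\pi_\ell/2\}\subseteq\mathcal H,\qquad\varepsilon=\sum_{\ell\notin\mathcal W}(\pi_\ell+w_\ell).$$

**Lemma 1** *$EH\le L_N$ and $E\varepsilon\le10L_N/N$.*

In Lemmas 2–5 and Steps 1–4 below, we condition on the first $N$ trips. With all sums over $\mathcal W$, put

$$|x|_w^2=\sum_\ell w_\ell x_\ell^2,\qquad\|Y\|_w^2=\sum_{k,\ell}w_kw_\ell Y_{k\ell}^2,\qquad\operatorname{tr}_wY=\sum_\ell w_\ell Y_{\ell\ell},$$

$$\mathcal D_w(\gamma)=E_\rho\big[|\delta u(\rho)|_w^2+\|\delta M(\rho)\|_w^2\big],\qquad\tau(\gamma)=E_\rho\operatorname{tr}_w\delta M(\rho).$$

By (11), $|\beta^*_\ell-\ln w_\ell|\le10B^3J$ on $\mathcal W$. With (10), this shows that every $\gamma\in\Gamma_w$ satisfies

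$$|\delta\eta_\ell(q,p)|\lesssim1\ \ (\ell\in\mathcal W,\ |q|<J),\qquad\mathcal D_w(\gamma)\lesssim1,\qquad\mathcal D(\gamma)\lesssim\mathcal D_w(\gamma)+\varepsilon. \tag{14}$$

Call a signal *clean* if it is a pair $\{q,q+e_\ell\}$ with $q+e_\ell$ supported on $\mathcal W$. Let $\chi$ be the indicator of this event. For a pair, put $y=1\{c=q+e_\ell\}$. Its negative log-likelihood is $\varphi(z)-yz$, where $\varphi(z)=\ln(1+e^z)$ and $z=\eta_\ell(q,\rho;\gamma)-\ln w_\ell$. This function is 1-Lipschitz in $z$.

Let $\hat R(\gamma)$ be the average, over all $NI$ signals, of $\chi$ times the negative log-likelihood at $\gamma$ minus that at $\gamma^*$. Let $R(\gamma)=E\hat R(\gamma)$.

**Lemma 2** *For any vector $x(p)$ and matrix $Y(p)$ indexed by $\mathcal W$,*
$$E\big[\chi\,(x_\ell(\rho)+(Y(\rho)q)_\ell)^2\big]\lesssim E_\rho\big[|x(\rho)|_w^2+\|Y(\rho)\|_w^2\big].$$

**Lemma 3** *There is a constant $\mu>0$ with $1/\mu\lesssim1$ such that, if $\varepsilon\le1/(8\sqrt\kappa)$, then $R(\gamma)\ge2\mu\,\mathcal D_w(\gamma)$ for all $\gamma\in\Gamma_w$.*

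For the next lemma take one signal $(\chi_n,q_n,\ell_n)$ from each of the last $N$ trips, and independent uniform signs $\sigma_n$. Put $\Omega=\frac1N\sum_n\sigma_n\chi_ne_{\ell_n}q_n'$, a matrix indexed by $\mathcal W$.

**Lemma 4** *There are a constant $1\le\Lambda_1\lesssim1$ and a random variable $\xi\ge0$, with $P(\xi>t\Lambda_1)\le e^{-tH}$ for $t\ge1$, such that for all $Z\succeq0$,*
$$|\langle\Omega,Z\rangle|\le\xi\big(\sqrt h\operatorname{tr}_wZ+h\max_\ell Z_{\ell\ell}\big).$$

**Lemma 5** *Let $P^*\succeq0$ be indexed by $\mathcal W$ and have rank at most $r$. There is a linear space $\mathcal V$ of dimension at most $r\,\#\mathcal W$, consisting of symmetric matrices of rank at most $2r$, with the following property. For every $P\succeq0$ we can write $P-P^*=V+Z$, where*
$$V\in\mathcal V,\qquad Z\succeq0,\qquad Z_{\ell\ell}\le2(P_{\ell\ell}+P^*_{\ell\ell}),\qquad\|Z\|_w\le\sqrt2\,\|P-P^*\|_w.$$

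The lemmas are proved in Section 8.4.

*Proof of Theorem 1.* Put $\lambda=\Lambda\sqrt h$ and assume $\Lambda\ge4\Lambda_1$.

**Step 1: the basic inequality.** Construct $\gamma^\circ$ from $\gamma^*$ as follows. Outside $\mathcal H$, give $G$, $g$ and $\beta$ the values required by $\Gamma_w$. On $\mathcal H$, move each $\beta_\ell^*$ to the nearest point of its permitted interval. Then $\gamma^\circ\in\Gamma_w$, and it agrees with $\gamma^*$ on $\mathcal W$.

Compare the objective (9) at $\hat\gamma_N$ and at $\gamma^\circ$. A signal is a pair that is not clean with probability at most $\varepsilon$. On such a pair, the two log-likelihoods differ by $\lesssim1$. Goods outside $\mathcal W$ contribute $\lesssim\varepsilon$ to $T$.

Replacing the sample average over prices in $T$ by $E_\rho$ causes an error whose supremum over $\Gamma_w$ has expectation $\lesssim N^{-1/2}\le\sqrt h$. This holds because only the sample means of $\rho_\ell$ and $\rho_\ell^2$ enter, with coefficients at most $C_Bw_\ell$ in absolute value. Therefore

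$$\hat R(\hat\gamma_N)+\lambda\tau(\hat\gamma_N)\le\zeta,\qquad E\zeta\lesssim N^{-1}+\varepsilon+\lambda(\varepsilon+\sqrt h)\lesssim\Lambda(\varepsilon+h), \tag{15}$$

where $\zeta$ collects these errors and the tolerance $1/N$. Define

$$\Phi=\sup_{\gamma\in\Gamma_w}\big\{R(\gamma)-\hat R(\gamma)-\lambda\tau(\gamma)-\mu\mathcal D_w(\gamma)\big\}.$$

If $\varepsilon\le1/(8\sqrt\kappa)$, Lemma 3 and (15) give

$$\mu\,\mathcal D_w(\hat\gamma_N)\le\Phi+\zeta. \tag{16}$$

**Step 2: linearization.** A supremum of an average is at most the average of the suprema. So in bounding $E\Phi$ we may take $I=1$.

Symmetrize with an independent copy of the sample, assigning half of the non-random term $\lambda\tau+\mu\mathcal D_w$ to each copy. This replaces $R-\hat R$ by twice the corresponding Rademacher average.

For a uniform sign $\sigma$ and bounded functions $F_0,F_1$, we have

$$E\sup_\gamma(F_0+\sigma F_1)=\tfrac12\sup_{\gamma,\tilde\gamma}\big(F_0(\gamma)+F_0(\tilde\gamma)+|F_1(\gamma)-F_1(\tilde\gamma)|\big).$$

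We may therefore remove the 1-Lipschitz losses one at a time, which gives

$$E\Phi\le E\sup_{\gamma\in\Gamma_w}\big\{2X(\gamma)-\lambda\tau(\gamma)-\mu\mathcal D_w(\gamma)\big\},\qquad X(\gamma)=\frac1N\sum_n\sigma_n\chi_n\,\delta\eta_{\ell_n}(q_n,\rho_n). \tag{17}$$

**Step 3: the bound $Kh$.** Fix a reference price $\bar p\in\mathcal P$. Let $P$ be the restriction to $\mathcal W$ of $M(\bar p;\gamma)+B^2\bar p\bar p'$, and let $P^*$ be the same matrix at $\gamma^*$. By (5), both are positive semidefinite, with diagonals at most $C_B$. By (12), $P^*$ has rank at most $K+1$.

Lemma 5 gives $\delta M(\bar p)=V+Z$ on $\mathcal W$, where $V$ lies in a space $\mathcal V$ that does not depend on $\gamma$. On clean signals,

$$\delta\eta_\ell(q,p)=a(q,\ell,p)-2(Zq)_\ell,\qquad a(q,\ell,p)=\delta u_\ell(p)-2\big((\delta M(p)-Z)q\big)_\ell.$$

Now $\delta M(p)-Z=\delta M(p)-\delta M(\bar p)+V$. So the function $a$ depends linearly on $(\delta\beta_\ell-\delta G_{\ell\ell})_{\ell\in\mathcal W}$, $(\delta g_\ell)_{\ell\in\mathcal W}$, $\delta d_1$, $\delta d_2$ and $V$. It lies in a space of dimension at most $(K+3)H$ that depends on $\bar p$ but not on $\gamma$.

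Let $\Xi(\bar p)$ be the supremum of $\frac1N\sum_n\sigma_n\chi_na(q_n,\ell_n,\rho_n)$ over the members of this space with $E[\chi a^2]\le1$. Expanding in an orthonormal basis gives $E\,\Xi(\bar p)^2\le(K+3)h$.

Put $s^2=\mathcal D_w(\gamma)+\|\delta M(\bar p)\|_w^2$. By Lemmas 5 and 2, each of $\|Z\|_w$, $\|V\|_w$ and $E[\chi a^2]^{1/2}$ is $\lesssim s$. Since $V$ and $Z$ have rank at most $2K+2$ and $H$ respectively,

$$|\operatorname{tr}_wV|\lesssim\sqrt K\,s,\qquad\operatorname{tr}_wZ\lesssim\sqrt H\,s.$$

Lemma 4 and $\Lambda\ge4\Lambda_1$ now yield

$$\begin{aligned}2X(\gamma)-\lambda\operatorname{tr}_w\delta M(\bar p)&\le2\,\Xi(\bar p)\,E[\chi a^2]^{1/2}+(4\xi-\Lambda)\sqrt h\operatorname{tr}_wZ+C_B\,\xi h+\lambda|\operatorname{tr}_wV|\\&\lesssim s\Big(\Xi(\bar p)+(\xi-\Lambda_1)_+\sqrt{hH}+\Lambda\sqrt{Kh}\Big)+\xi h.\end{aligned}$$

Average over $\bar p$ drawn from the price distribution. The left side becomes $2X(\gamma)-\lambda\tau(\gamma)$, and the average of $s^2$ is at most $2\mathcal D_w(\gamma)$. Apply Cauchy–Schwarz, and then the inequality $x\sqrt{\mathcal D_w}-\mu\mathcal D_w\le x^2/(4\mu)$. The supremum in (17) is therefore

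$$\lesssim E_{\bar p}\,\Xi(\bar p)^2+(\xi-\Lambda_1)_+^2\,hH+\Lambda^2Kh+\xi h.$$

The tail bound in Lemma 4 gives $E\xi\le2\Lambda_1$ and $E(\xi-\Lambda_1)_+^2\le\Lambda_1^2/H$. Hence $E\Phi\lesssim\Lambda^2Kh$.

**Step 4: the bound $\sqrt h$.** Repeat Step 3 with $V=0$ and $Z=P-P^*$. The functions $a$ now lie in a space of dimension at most $2H$. Applying Lemma 4 to $P$ and $P^*$ separately gives $|\langle\Omega,Z\rangle|\lesssim\xi\sqrt h$, because $h\le J+1$. Also $|\lambda\tau|\lesssim\Lambda\sqrt h$. Hence $E\Phi\lesssim h+\Lambda\sqrt h\lesssim\Lambda\sqrt h$.

**Step 5: conclusion.** If $\varepsilon\le1/(8\sqrt\kappa)$, then (15), (16) and Steps 3–4 show that the conditional mean of $\mathcal D_w(\hat\gamma_N)$ is $\lesssim\Lambda^2(\min\{Kh,\sqrt h\}+\varepsilon)$. Otherwise the same bound holds because $\mathcal D_w\lesssim1\lesssim\varepsilon$.

Average over the first $N$ trips. Lemma 1, Jensen's inequality and $L_N/N\le J+1$ give

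$$E\big[\mathcal D_w(\hat\gamma_N)+\varepsilon\big]\lesssim\Lambda^2r_N. \tag{18}$$

By (14), the risk bound follows on taking $\Lambda_0$ larger than both $4\Lambda_1$ and the final implied constant.

Now hold the model and the price distribution fixed. Almost surely $w\to\pi$, so eventually $\varepsilon=0$ and every pair is clean. Then $\zeta\lesssim N^{-1}+\lambda\to0$.

By (14), changing one of the last $N$ trips and its signals changes $\Phi$ by $\lesssim1/N$. The conditional mean of $\Phi$ is $\lesssim\Lambda\sqrt{(L+1)/N}$. The bounded differences inequality and the Borel–Cantelli lemma give $\limsup\Phi\le0$ almost surely. Now apply (16) and (14). ∎

### 8.4 Proofs of the lemmas

*Proof of Lemma 1.* We have $P(w_\ell>0)\le\min\{1,N\pi_\ell\}$, which gives the first claim. For $\ell\notin\mathcal W$,

$$\pi_\ell+w_\ell\le5|w_\ell-\pi_\ell|\le10(w_\ell-\pi_\ell)^2/\pi_\ell.$$

So good $\ell$ contributes at most $\min\{2\pi_\ell,10/N\}$ to $E\varepsilon$. ∎

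*Proof of Lemma 2.* Fix $p$ and $k,\ell\in\mathcal W$. By (4) and Cauchy–Schwarz,

$$\sum_{|q|<J}f(q|p)e^{2\eta_j(q,p)}\le\kappa\pi_j^2,\qquad\pi_j(p)\le\sqrt\kappa\,\pi_j\qquad\text{for every good }j. \tag{19}$$

Summing (7) over $q$, a clean pair with added good $\ell$ has probability $\lesssim w_\ell$.

Next sum (7) only over $q=\tilde q+e_k$. Use $f(q|p)=f(\tilde q|p)e^{\eta_k(\tilde q,p)}$ and $\eta_\ell(q,p)\le\eta_\ell(\tilde q,p)+8B^3$. By (19) and Cauchy–Schwarz, a clean pair with added good $\ell$ and $q_k\ge1$ has probability $\lesssim w_kw_\ell$. The lemma follows because, for $|q|<J$,

$$(Yq)_\ell^2\le J^2\sum_kY_{\ell k}^2\,1\{q_k\ge1\}. \tag{20}$$

∎

*Proof of Lemma 3.* Since $|\varphi'''|\le\varphi''$,

$$\varphi(z+x)-\varphi(z)-\varphi'(z)x\ge\varphi''(z)\big(e^{-|x|}-1+|x|\big)\ge\varphi''(z)\frac{x^2}{2+|x|}.$$

Take $z=\eta_\ell-\ln w_\ell$ and $x=\delta\eta_\ell$. By (8), the left side is the expected excess loss given the signal and the prices. Also $(w_\ell+e^{\eta_\ell})\varphi''(z)\ge\omega_\ell(q)/2$, where $\omega_\ell(q)=\min\{w_\ell,e^{\eta_\ell(q,p)}\}$. Thus (7) and (14) give $E_\rho F(\rho)\lesssim R(\gamma)$, where

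$$F(p)=\sum_{\ell\in\mathcal W}\ \sum_{q\text{ supported on }\mathcal W,\ |q|<J}f(q|p)\,\omega_\ell(q)\,\delta\eta_\ell(q,p)^2.$$

Fix $p$ and drop it from the notation. It remains to show that $\|\delta M\|_w^2+|\delta u|_w^2\lesssim F$.

For $k,\ell\in\mathcal W$, let $Q_{k\ell}$ be the set of bundles $q$ supported on $\mathcal W$ with $|q|\le J-2$ and $e^{\eta_j(q)}\ge\pi_j/\sqrt{8\kappa}$ for $j=k,\ell$. Bundles with $|q|\le J-2$ have probability at least $1/2$. By (4) and Markov's inequality, each condition on $\eta_j$ removes at most $1/8$. By (19), the support condition removes at most $\sqrt\kappa\,\varepsilon\le1/8$. So $Q_{k\ell}$ has probability at least $1/8$.

For $q\in Q_{k\ell}$, equations (1), (2) and (10) give

$$2\,\delta M_{\ell k}=\delta\eta_\ell(q)-\delta\eta_\ell(q+e_k),\qquad w_kf(q)\lesssim f(q+e_k),\qquad w_\ell\lesssim\min\{\omega_\ell(q),\omega_\ell(q+e_k)\}.$$

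Consequently,

$$w_kw_\ell\,\delta M_{\ell k}^2\lesssim\sum_{q\in Q_{k\ell}}\Big[w_kf(q)\,\omega_\ell(q)\,\delta\eta_\ell(q)^2+f(q+e_k)\,\omega_\ell(q+e_k)\,\delta\eta_\ell(q+e_k)^2\Big].$$

Sum over $k$ and $\ell$. We have $\sum_kw_k\le J$, and a bundle of size below $J$ has the form $q+e_k$ for fewer than $J$ values of $k$. Hence $\|\delta M\|_w^2\lesssim F$.

Finally, $\delta u_\ell=\delta\eta_\ell(q)+2(\delta M\,q)_\ell$. Square this and average over $Q_{\ell\ell}$. By (19) and (20),

$$w_\ell\,\delta u_\ell^2\lesssim\sum_{q\in Q_{\ell\ell}}f(q)\,\omega_\ell(q)\,\delta\eta_\ell(q)^2+w_\ell\sum_{k\in\mathcal W}w_k\,\delta M_{\ell k}^2.$$

Summing over $\ell$ gives $|\delta u|_w^2\lesssim F$. ∎

*Proof of Lemma 4.* On $\mathbb R^{\mathcal W}$ use the norm $\|x\|_\star=\max\{|x|_w,\ h^{1/4}\|x\|_\infty\}$. Let $\Theta_0$ be the supremum of $|x'\Omega y|$ over $x,y$ in its unit ball.

For fixed $x,y$ in the ball, $x'\Omega y$ is an average of $N$ independent centred terms. They are bounded by $Jh^{-1/2}$. By Lemma 2 with $Y=xy'$, their variance is $\lesssim1$. For $t\ge1$, Bernstein's inequality shows that, with probability at least $1-2e^{-7tH}$,

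$$|x'\Omega y|\lesssim\sqrt{th}+th\cdot h^{-1/2}\le2t\sqrt h.$$

The unit ball has a $1/4$-net, in the same norm, with at most $9^{H-1}$ points. The supremum $\Theta_0$ is at most twice the maximum over pairs from the net. Since $2\cdot81^{H-1}e^{-7tH}\le e^{-tH}$, the variable $\xi=128\,\Theta_0/\sqrt h$ has the stated tail for some $\Lambda_1\lesssim1$.

Now let $x=(x_\ell)$ be a family of vectors in a Hilbert space, and define $\|x\|_\star$ by applying the norm to their lengths. Let $\Theta<\infty$ be the supremum of $|\sum_{k,\ell}\Omega_{k\ell}\langle x_k,y_\ell\rangle|$ over families with $\|x\|_\star,\|y\|_\star\le1$.

Realize such vectors as centred, jointly Gaussian variables in $L^2$. Put $x_k^\flat=x_k1\{|x_k|\le8\|x_k\|_{L^2}\}$, and define $y^\flat_\ell$ likewise. Every realization of $x^\flat$ has $\star$-norm at most 8. Moreover $\|x_k^\flat\|_{L^2}\le\|x_k\|_{L^2}$, and the Gaussian fourth moment gives

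$$\|x_k-x_k^\flat\|_{L^2}\le\tfrac{\sqrt3}{8}\|x_k\|_{L^2}\le\tfrac14\|x_k\|_{L^2}.$$

Take expectations in the identity

$$x_ky_\ell=x_k^\flat y_\ell^\flat+(x_k-x_k^\flat)y_\ell+x_k^\flat(y_\ell-y_\ell^\flat)$$

and sum against $\Omega$. This gives $\Theta\le64\Theta_0+\Theta/2$, so $\Theta\le\xi\sqrt h$.

Finally, write $Z_{k\ell}=\langle x_k,x_\ell\rangle$. Then $\|x\|_\star^2\le\operatorname{tr}_wZ+\sqrt h\max_\ell Z_{\ell\ell}$, which proves the lemma. ∎

*Proof of Lemma 5.* After multiplying rows and columns by $\sqrt{w_\ell}$, we may take $\|\cdot\|_w$ to be the Frobenius norm. Write $P^*=Y'Y$ and $P=X'X$ with square factors. By the polar decomposition, we can multiply $X$ on the left by an orthogonal matrix so that $XY'=YX'\succeq0$.

Put $D=X-Y$, $V=Y'D+D'Y$ and $Z=D'D$. As $D$ ranges over all square matrices, $V$ ranges over a space $\mathcal V$ with the stated dimension and rank. The bound on $Z_{\ell\ell}$ is immediate.

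The last claim is the inequality of Ge, Jin and Zheng (2017). Since $YD'$ is symmetric, expanding the square gives

$$\|V+Z\|^2=\tfrac12\|DD'\|^2+2\,\|YD'+\tfrac12DD'\|^2+2\,\langle YX',DD'\rangle\ge\tfrac12\|Z\|^2.$$

∎

### 8.5 Proof of Corollary 1

*Part 1.* Combine Theorem 1 with Proposition 2, noting that every $\pi_\ell$ is positive.

*Part 2.* Let $C'$ denote constants depending only on $B$, $J$ and $\kappa$. Fix $p$, and let $v$ and $\hat v$ be the vectors $(e^{U(q,p;\gamma)/2})_{|q|\le J}$ at $\gamma^*$ and $\hat\gamma_N$. The empty bundle makes both Euclidean norms at least 1. So each of the two terms in part 2 is at most $4\|\hat v-v\|_2^2$.

If $q=e_{\ell_1}+\dots+e_{\ell_j}$, then $U=\sum_iu_{\ell_i}-2\sum_{i<i'}M_{\ell_i\ell_{i'}}$. By (10), (11) and the definition of $\Gamma_w$,

$$v_q^2\le C'\prod_i\pi_{\ell_i},\qquad\hat v_q^2\le C'\prod_iw_{\ell_i}.$$

Bundles not supported on $\mathcal W$ therefore contribute at most $C'\varepsilon$ to $\|\hat v-v\|_2^2$. For the others, the mean value theorem gives $(\hat v_q-v_q)^2\le C'\,\delta U(q,p)^2\prod_iw_{\ell_i}$. Summing over bundles,

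$$\|\hat v-v\|_2^2\le C'\big(|\delta u(p)|_w^2+\|\delta M(p)\|_w^2+\varepsilon\big).$$

Each $\delta u_\ell$ and $\delta M_{k\ell}$ is a linear combination of the five monomials in Assumption 4. Its squared supremum over $(0,B]^L$ is thus at most $C_B/\nu$ times its mean square. Now apply (18).

*Part 3.* The squared Frobenius distance between the two matrices is at most

$$2\,\mathcal E(\hat\gamma_N)+8B^4J\sum_\ell(\sqrt{w_\ell}-\sqrt{\pi_\ell})^2.$$

Each term of the sum has expectation at most $\min\{2\pi_\ell,1/N\}$. So the expected squared distance is $\lesssim r_N/\nu$. By Weyl's inequality, $\hat K=\operatorname{rank}A$ whenever the distance is at most $t$. Markov's inequality completes the proof. ∎

### 8.6 Proof of Theorem 2

*The family.* Put

$$r=\min\big\{K-1,\ \lfloor L/2\rfloor,\ \max\{1,\lfloor\sqrt{N/L}\rfloor\}\big\},\qquad t^2=a_0\min\{rL/N,\ 1/r\},$$

where $a_0\le1/4$ is a small absolute constant. Form $r$ disjoint groups of $m=\lfloor L/(2r)\rfloor\ge L/(4r)$ goods. Call the remaining goods *free*. There are at least $L/2$ of them.

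Every good has first attribute $1/2$. The next $r$ attributes equal $e_j/2$ for goods in group $j$. For a free good $\ell$ they equal $ts_\ell$, where $s_\ell\in\{-1,1\}^r$. Any further attributes are zero. Let $z=1/(4L)$, $b=(2\ln z)e_1$, $d_1=1$ and $d_2=d_3=0$. The signs $s$ index the family.

Assumption 2 holds because $\|\alpha_\ell\|_2^2\le1/2$. Since $e^{U(q,p)}\le z^{|q|}$, the normalizing sum lies between 1 and $(1-z)^{-L}\le4/3$. So $f(0|p)\ge3/4$, which gives Assumption 3. Also $\pi_\ell\ge\frac34e^{-2}z$.

*Neighbouring models are close.* Flip one sign $s_{\ell j}$. This adds a vector $x$ with $x_\ell=0$ to row and column $\ell$ of $G$, and changes nothing else in $\gamma^*$. The entries of $x$ are $\pm t$ on group $j$, $\pm2t^2$ on the other free goods, and zero elsewhere. Hence

$$\|x\|_2^2\le mt^2+4Lt^4\le2Lt^2/r.$$

Utility changes by $-2q_\ell\,x'q$. As in the proof of Corollary 1, at each price the squared Hellinger distance $\sum_q(\sqrt f-\sqrt{\tilde f})^2$ is at most

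$$4\sum_qz^{|q|}q_\ell^2(x'q)^2\le Cz\,(z+z^2L)\,\|x\|_2^2\le\frac{Ct^2}{rL}\le\frac{Ca_0}{N}.$$

For the first inequality, normalize the weights $z^{|q|}$. The coordinates of $q$ then become independent geometric variables, with first and second moments at most $Cz$.

Squared Hellinger distance is subadditive over independent observations. For small $a_0$, the two laws of the $2N$ trips are therefore within $1/2$ in total variation.

*Assouad's argument.* Draw $s$ uniformly. By the previous step, any guess of a given sign $s_{\ell j}$ is wrong with probability at least $1/4$.

For $k$ in group $j$ we have $G^*_{k\ell}=1/4+ts_{\ell j}/2$. Given an estimate $\tilde G$, guess the sign that fits these $m$ entries best in least squares. A wrong guess forces a squared error of at least $mt^2/4$ on them. Summing over $j$ and over the free goods,

$$E\sum_{k,\ell}\pi_k\pi_\ell(\tilde G_{k\ell}-G^*_{k\ell})^2\ge\frac{1}{CL^2}\cdot\frac{rL}{2}\cdot\frac14\cdot\frac{mt^2}{4}\ge\frac{t^2}{C}.$$

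If $N<L$, then $r=1$ and $t^2=a_0$. If $N\ge L$, then $t^2=a_0rL/N$ and $r\ge\frac13\min\{K,\sqrt{N/L}\}$. This proves the bound for the loss in $G$.

In this family $M(p;\gamma^*)=G^*$. By Jensen's inequality, $\mathcal D(\tilde\gamma)$ is at least the loss of $E_\rho M(\rho;\tilde\gamma)$ as an estimate of $G^*$. The bound for $\mathcal D$ follows. ∎
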